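# Energy Overlap Determines the Cost–Distortion Constant of Compressed Sensing in Every Multi-Hop Network, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor network pays for bits times hops, whereas compressed sensing theory counts measurements. Lee and Ortega proposed balancing the two through the energy overlap between clusters and basis functions. We ask what the best possible balance is. We consider any network with point-to-point links and shared randomness, any orthonormal basis, and recovery of each bounded signal with probability $3/4$ down to an inverse-polynomial error floor. Let $\Gamma$ be the least constant such that every relative accuracy $\varepsilon$ above this floor is attainable at cost $\Gamma/\varepsilon^2$. We determine $\Gamma$ up to polylogarithmic factors, with lower bounds that allow arbitrary nonlinear processing. For data-independent transmission schedules, $\Gamma$ is a multiscale sum of distance times energy overlap. It is attained in polynomial time by linear measurements on clusters chosen without looking at the basis. For adaptive protocols in which silence carries no information, a second formula holds, based on an operator-norm overlap. At a single small accuracy, linear measurements reproduce the $\ell_2/\ell_2$ guarantee of any scheduled protocol, losing a factor $O(\log N)$ in $\varepsilon$ and $(\varepsilon^{-1}\log N)^{O(1)}$ in cost. For $K$-sparse wavelet signals on a grid of $N$ sensors, the optimal cost at constant accuracy is $N\sqrt K$ with a fixed schedule and $N+K\sqrt N$ with adaptivity, up to logarithms.

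## I. INTRODUCTION

When $N$ sensors report a field to a fusion center (FC) over a multi-hop network, a natural measure of the energy spent is the *transport cost*: the number of bits sent, counted once per hop. If the field is nearly $K$-sparse in a known basis, compressed sensing (CS) recovers it from about $K\log N$ linear measurements [1], [2]. One measurement may involve the whole network, however, so few measurements need not mean low cost.

Several remedies have been studied. Sparse random projections activate only some of the sensors [3], and routing paths can themselves serve as measurements [4]. Hybrid schemes forward raw data until compression becomes cheaper [5], [6], possibly over several levels of clusters [7]. These works optimize or evaluate particular architectures. A separate literature treats block-diagonal matrices [8] and allocates measurements by local coherence or block importance [9], [10]. It counts measurements and does not charge for moving them.

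Building on [11], Lee and Ortega [12] treated the network and the basis together. They introduced the maximum *energy overlap* between clusters and basis functions and gave a sufficient number of measurements proportional to it. They then grew clusters by a greedy rule that trades overlap against distance. Their work raises three questions. Is overlap a true obstacle, or only a feature of one sufficient condition? How should the clusters be chosen? Could nonlinear coding or feedback be much cheaper than linear measurement? To our knowledge, these questions have not been answered for general networks and bases.

Our starting observation is that overlap should be charged to each cluster separately, and at every spatial scale. It then has two meanings. It is the rate at which a cluster should take part in measurements, and it measures how much information any protocol must move across the cluster's boundary.

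This leads to three contributions. First, for protocols whose schedule does not depend on the data, we determine the best constant $\Gamma$ in the law "cost $\le\Gamma/\varepsilon^2$ at all accuracies $\varepsilon$", up to logarithms. The answer is an explicit overlap formula, valid for every network and orthonormal basis.

Second, we do the same for adaptive message-passing protocols. At constant accuracy, adaptivity saves only a logarithmic factor in the number of measurements (see [13]). We find that it can save a polynomial factor in transport cost.

Third, $\Gamma$ is a worst case over accuracies, so we also treat one fixed small accuracy. Any scheduled protocol, however nonlinear, can then be replaced by clustered linear measurements, with losses that are polylogarithmic when $1/\varepsilon$ is.

Several tools are borrowed. Combining cut bounds through metric and tree embeddings follows [14], [15], where discrete functions such as set disjointness are treated. The clusters come from [16], and the top-down activation of clusters is the rounding procedure of [17]. The decoders use medians of means [3], [18] and hard thresholding [19]. The third result is similar in spirit to the optimality of linear sketches for turnstile streams [20]. Its proof uses an elementary form of entropy duality (cf. [21]).

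Section II formulates the problem and Section III states the results. Section IV gives the algorithms and Section V evaluates the bounds on grids. The longer proofs are in the Appendix.

## II. PROBLEM FORMULATION

The network is a connected simple graph $G$ on $V\cup\{r\}$, where $V$ is a set of $N\ge2$ sensors and $r$ is the FC. Hop distance is denoted by $d$. Sensor $v$ holds a real number $x_v$, and $\|x\|\le1$ in Euclidean norm. We fix a real orthonormal basis $\Psi=(\psi_1,\dots,\psi_N)$ and an integer $1\le K\le N$. For $S\subseteq V$, $x_S$ is $x$ with the entries outside $S$ set to zero. Logarithms are binary, and $\lesssim$ hides an absolute constant.

### A. Protocols and Transport Cost

All nodes know $G$, $\Psi$, $K$ and a shared random seed. A node's *history* is the ordered list of bits it has sent and received, with their links. Local computation is unrestricted.

In a *scheduled* protocol, the seed alone determines a sequence of directed links. One bit is sent on each in turn, and it may be any function of the sender's reading, its history and the seed. The FC then outputs $\hat x$. This class includes quantized CS, fixed-rate distributed transform coding and network coding.

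In an *adaptive* protocol, each node uses the same information to decide also whether to send a bit and on which link, and the FC decides when to stop. If several nodes are ready, any of them may go first. There is no clock, so silence carries no information. For a given input and seed, the protocol succeeds if its output is good in every execution, and it is charged for its longest execution.

The *cost* of a protocol is the expected number of one-bit transmissions, maximized over $\|x\|\le1$.

### B. Clustered Measurements

Let $h=\lceil\log(N+1)\rceil$. A *hierarchy* $\mathcal H$ is a sequence of successively coarser partitions $\mathcal P_0,\dots,\mathcal P_h$ of $V\cup\{r\}$. Parts of $\mathcal P_i$ have $d$-diameter less than $2^i$, and $\mathcal P_h$ has one part. Parts at different levels are regarded as distinct.

A *cluster* is a part not containing $r$, so each sensor lies in at most $h$ clusters. A cluster $Q\in\mathcal P_i$ has a parent $Q^+\in\mathcal P_{i+1}$ and a length $L(Q)=2^{i+1}$. For a set function $f$, put

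$$D_{\mathcal H}(f)=\sum_{\text{clusters }Q}L(Q)\,f(Q).$$

*Definition 2.1:* Clustered measurement

Choose rates $0<p_Q\le p_{Q^+}$, with rate $1$ on the parts containing $r$. Those parts are always active. Going down the hierarchy, each cluster with an active parent becomes active independently with probability $p_Q/p_{Q^+}$. Let $\xi_v$ indicate that $\{v\}\in\mathcal P_0$ is active, and let $p_v$ be its rate. With independent uniform signs $s_v$, the measurement is

$$\langle\phi,x\rangle,\qquad \phi_v=s_v\xi_v/\sqrt{p_v}.$$

Give each part a head among its nodes, choosing $r$ whenever possible. The head of each active cluster sends the cluster's partial sum to the head of its parent. One measurement thus takes at most $D_{\mathcal H}(p)$ hops in expectation. If $v\wedge v'$ is the lowest part containing both $v$ and $v'$, then

$$\mathbb E\,\xi_v\xi_{v'}=p_vp_{v'}/p_{v\wedge v'}.\tag{1}$$

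### C. Energy Overlap

*Definition 2.2:* Overlaps and mean distance

Let $\Psi_{S,T}$ be the submatrix with rows $S$ and columns $T$. With maxima taken over $|T|=K$, put

$$\beta(S)=\max_T\|\Psi_{S,T}\|_F^2,\qquad \alpha(S)=\max_T\|\Psi_{S,T}\|_{\rm op}^2,$$

$$W=\max_T\sum_{j\in T}\sum_{v\in V}\psi_j(v)^2\,d(v,r).$$

Thus $\beta(S)$ is the sum of the $K$ largest energies that basis functions place in $S$. The quantity $\alpha(S)$ is the largest fraction of its energy that one $K$-sparse signal can place there. For $K=1$ the two coincide, and their maximum over the clusters of a partition is the parameter of [12]. Both are monotone in $S$. The rows and columns of $\Psi$ are unit vectors, so for nonempty $S$,

$$K/N\le\beta(S)\le\min(K,|S|),\qquad \beta(S)/K\le\alpha(S)\le\min(1,\beta(S)).\tag{2}$$

## III. THEORETICAL RESULTS

### A. Definitions and Assumptions

Let $\mathcal Z$ be the set of signals of norm at most $1$ that are $K$-sparse in $\Psi$, and put

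$$\|u\|_{(K)}=\max_{z\in\mathcal Z}\langle z,u\rangle,\qquad \sigma(x)^2=\|x\|^2-\|x\|_{(K)}^2 .$$

The first is the Euclidean norm of the $K$ largest coefficients of $u$, and $\sigma(x)$ is the error of the best $K$-term approximation. Finitely many bits force an error floor, which we fix at $\rho=N^{-10}$.

*Definition 3.1:* Accuracy and cost–distortion constant

A protocol has *accuracy* $\varepsilon$ if, for each $\|x\|\le1$, with probability at least $3/4$,

$$\|\hat x-x\|_{(K)}\le\varepsilon\,(\sigma(x)+\rho).\tag{3}$$

Let $C_{\rm sch}(\varepsilon)$ and $C_{\rm ad}(\varepsilon)$ be the infimal costs of scheduled and adaptive protocols with accuracy $\varepsilon$. For either class, the *cost–distortion constant* is

$$\Gamma=\sup_{\rho\le\varepsilon\le1}\varepsilon^2C(\varepsilon).$$

Guarantee (3) is of the kind provided by Count-Sketch [22]. It implies the usual $\ell_2/\ell_2$ guarantee, as in [23]. Indeed, if $H_m$ keeps the $m$ largest coefficients, Lemma 4.1 below gives

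$$\|x-H_{2K}\hat x\|^2\le(1+20\varepsilon^2)\,\sigma(x)^2+20\varepsilon^2\rho^2.\tag{4}$$

*Theorem 3.2:* Random hierarchies [16]

There is a distribution on hierarchies, depending only on $G$ and samplable in polynomial time, such that every link $\{v,v'\}$ satisfies

$$\sum_i2^i\Pr[\mathcal P_i\text{ separates }v\text{ from }v']\lesssim\log N.$$

Write $D(f)=\mathbb E\,D_{\mathcal H}(f)$ for this distribution. Given link weights $c_e\ge0$, let $c(S)$ be the total weight of the links with exactly one end in $S$. Theorem 3.2 gives

$$D(c)\lesssim\log N\sum_ec_e.\tag{5}$$

### B. Main Results

The following theorems hold for every $G$, $\Psi$ and $K$ in the model of Section II. No incoherence is assumed.

**Theorem 3.3:** For scheduled protocols,

$$\frac{D(\beta)}{\log^3N}\ \lesssim\ \Gamma_{\rm sch}\ \lesssim\ D(\beta)\log^4N .$$

For every hierarchy $\mathcal H$ and every $\varepsilon\in[\rho,1]$, accuracy $\varepsilon$ is attained by $O(K\varepsilon^{-2}\log^3N)$ clustered measurements with rates $p_Q=\beta(Q)/K$. Their cost is $O(\varepsilon^{-2}D_{\mathcal H}(\beta)\log^4N)$, and design and decoding take polynomial time.

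The two bounds show that $D(\beta)\lesssim D_{\mathcal H}(\beta)\log^7N$ for every $\mathcal H$. Up to logarithms, the joint optimization therefore separates: the network determines the clusters, and the basis determines only how often each is used.

**Theorem 3.4:** For adaptive protocols,

$$\frac{D(\alpha)+W}{\log^3N}\ \lesssim\ \Gamma_{\rm ad}\ \lesssim\ (D(\alpha)+W)\log^7N .$$

The upper bound also holds with $D_{\mathcal H}(\alpha)$ in place of $D(\alpha)$, for every $\mathcal H$.

The term $D(\alpha)$ pays for locating the signal's energy, and $W$ pays for bringing $K$ coefficients to the FC. A fixed schedule must instead provide for every possible location at once.

These theorems do not assert that $C(\varepsilon)$ is close to $\Gamma/\varepsilon^2$ at each $\varepsilon$. For example, the cost never exceeds that of raw data gathering. The next theorem applies at a single accuracy, and it assumes only a weak form of the $\ell_2/\ell_2$ guarantee.

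**Theorem 3.5:** Let $\varepsilon\ge\rho$, and let $J\ge1$ be an integer with $J\varepsilon\le1/1200$. Suppose a scheduled protocol of cost $C$ satisfies, for each $\|x\|\le1$ with probability at least $3/4$,

$$\|\hat x-x\|^2\le\sigma(x)^2+\varepsilon^2.\tag{6}$$

Then some scheduled protocol that only gathers clustered measurements has accuracy $400J\varepsilon$ and cost

$$O\big(J\,N^{5/J}\varepsilon^{-12}\log^5N\big)\cdot C .$$

Take $J=\lceil\log N\rceil$ and $1/\varepsilon$ polylogarithmic. Then both losses are polylogarithmic, on every network and in every basis. We do not claim that this construction or its decoder is efficient.

## IV. DATA GATHERING ALGORITHMS

### A. Scheduled Algorithm

All our protocols refine a guess $x^\circ$ held by the FC. A *step of gain $\eta$* is a protocol that, for any $\|x\|\le1$ and any $x^\circ$, returns $w$ with

$$\|w-x\|_{(K)}\le\eta\|x-x^\circ\|+\rho^3$$

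with probability at least $1-\rho$. The following standard facts are proved in Appendix A.

*Lemma 4.1:* (a) If $\gamma=\|w-x\|_{(K)}$, then

$$\|x-H_Kw\|\le\sigma(x)+3\gamma,\qquad\|x-H_{2K}w\|^2\le\sigma(x)^2+10\gamma^2 .$$

(b) Let $\rho/6\le\eta\le1/6$. Start from $x^\circ=0$ and run $\lceil\log(1/\rho)\rceil+1$ independent steps of gain $\eta$, setting $x^\circ=H_Kw$ after each. The last $w$ has accuracy $2\eta$.

All rates used below are at least $N^{-7}$. Each sensor rounds $x_v/\sqrt{p_v}$ to a multiple of a sufficiently large fixed power of $1/N$. Signed sums of these numbers are then sent exactly with $O(\log N)$ bits. Given the rates, rounding is a deterministic perturbation of $x$, whose effect is absorbed by the term $\rho^3$. We omit it from now on.

*Proposition 4.2:* For a clustered measurement $\phi$ and fixed vectors $a,u$, the variable $Y=\langle\phi,a\rangle\langle\phi,u\rangle$ has mean $\langle a,u\rangle$, and

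$$\mathbb EY^2\le3\|a\|^2\|u\|^2+3\sum_Q\frac{\|a_Q\|^2\|u_Q\|^2}{p_Q}.$$

*Proof:* The mean follows from $\mathbb E\,\phi\phi^{\mathsf T}=I$. For a vector $s$ of independent signs, expansion gives

$$\mathbb E\langle s,f\rangle^2\langle s,g\rangle^2=\|f\|^2\|g\|^2+2\langle f,g\rangle^2-2\sum_vf_v^2g_v^2\le3\|f\|^2\|g\|^2.\tag{7}$$

Conditioning on $\xi$ and then using (1), we get $\mathbb EY^2\le3\sum_{v,v'}a_v^2u_{v'}^2/p_{v\wedge v'}$. Group the pairs by $v\wedge v'$. Those for which this part contains $r$ contribute at most $3\|a\|^2\|u\|^2$. □

Split independent copies of $Y$ into $t$ groups of size $m$. By the inequalities of Chebyshev and Hoeffding, the median $\hat Y$ of the group means satisfies

$$\Pr\big[(\hat Y-\mathbb EY)^2>4\,\mathbb EY^2/m\big]\le e^{-t/8}.\tag{8}$$

**Algorithm 1** Scheduled step of gain $\eta$

1. Set $p_Q=\beta(Q)/K$ and $m=\lceil12K(h+1)/\eta^2\rceil$.
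2. Gather $O(\log N)$ groups of $m$ independent clustered measurements.
3. For each $j$, let $\hat a_j$ be the median of the group means of $Y_j=\langle\phi,\psi_j\rangle\langle\phi,x-x^\circ\rangle$.
4. Return $w=x^\circ+\Psi\hat a$.

*Proof of the upper bound in Theorem 3.3:* Put $u=x-x^\circ$. For any $|T|=K$ we have $\sum_{j\in T}\|(\psi_j)_Q\|^2\le Kp_Q$. Proposition 4.2 therefore gives

$$\sum_{j\in T}\mathbb EY_j^2\le3K(h+1)\|u\|^2 .$$

By (8) and a union bound over the $N$ coefficients, Algorithm 1 has gain $\eta$. Apply Lemma 4.1(b) with $\eta=\varepsilon/6$.

The FC subtracts $\langle\phi,x^\circ\rangle$ itself, so all measurements can be gathered in advance. There are $O(K\varepsilon^{-2}\log^3N)$ of them, each of expected cost $O(D_{\mathcal H}(\beta)\log N/K)$. Finally, $\beta(Q)$ is computed by sorting $N$ numbers. □

### B. Adaptive Algorithm

The adaptive step polls a random set of sensors and leaves partial sums stored in the network. The FC then searches these sums for the energy of the residual $u=x-x^\circ$. In this way $x^\circ$ never has to be sent to the sensors.

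Let $R_i=\{v:2^i\le d(v,r)<2^{i+1}\}$ for $0\le i<h$, omitting empty rings. Let $\theta$ be a sufficiently large constant multiple of $h/\eta^2$, and put

$$p_Q=\min(1,\theta\alpha(Q)),\qquad m_i=\lceil\theta\beta(R_i)\rceil .$$

**Algorithm 2** One trial of the adaptive step

1. Activate clusters with rates $p$. Write $g_v=\xi_vu_v/\sqrt{p_v}$ and $f_j(v)=\xi_v\psi_j(v)/\sqrt{p_v}$. Draw independent sign vectors $s^0,\dots,s^q$, with $q=O(\log N)$.
2. Send a token from the FC through the active parts in depth-first order. It carries the running sum of $s^k_vx_v/\sqrt{p_v}$ for each ring and each $k$. Each active sensor stores its ring's sums before and after adding its own terms.
3. An *interval* $I$ is a run of consecutive active sensors of one ring, in this order. By querying its endpoints, the FC can obtain all the numbers $\langle s^k,g_I\rangle$. Put $e(I)=q^{-1}\sum_{k=1}^q\langle s^k,g_I\rangle^2$.
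4. In each ring $R_i$ with an active sensor, start from the full interval $I_i$. Recursively halve every interval with $|I|\ge2$ and $e(I)>e(I_i)/m_i$. If more than $4m_i$ intervals are to be halved at one depth, abort and return zeros.
5. For each $j$, return $Y_j=\sum_I\langle s^0,(f_j)_I\rangle\langle s^0,g_I\rangle$, summed over the final intervals of all rings.

The step takes the median $\hat a_j$ of $Y_j$ over $O(\log N)$ independent trials and returns $x^\circ+\Psi\hat a$. It is analyzed in Appendix C. The sparse eigenvalue $\alpha(Q)$ may be hard to compute. Any monotone upper bound can replace it, in both the algorithm and its cost bound.

## V. GRID NETWORKS

Consider a $\sqrt N\times\sqrt N$ grid, where $\sqrt N$ is a power of two, with the FC attached to a central sensor. Let $K\ge64$ be a power of four. We consider two families of bases.

- *Wavelets:* a separable orthonormal wavelet basis with a fixed finite filter, such as Haar or Daubechies, with periodic boundary and at least one level. Here $K\le c_0N$, where $c_0>0$ and the implied constants depend on the filter.
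- *Block Walsh:* the Walsh–Hadamard basis on each dyadic $b\times b$ block, where $\sqrt K\le b\le\sqrt N$. These functions have uniform energy on a common spatial extent, as in the model example of [12].

**Corollary 5.1:** For constant $\varepsilon\le1/16$, Table I gives the optimal costs up to polylogarithmic factors. Its first row is an upper bound for every orthonormal basis. The lower bounds hold even if only exactly $K$-sparse signals must be recovered, to Euclidean error $1/8$.

TABLE I. OPTIMAL TRANSPORT COST ON THE GRID

| Basis | Scheduled | Adaptive |
|---|---|---|
| Wavelets | $N\sqrt K$ | $N+K\sqrt N$ |
| Block Walsh | $NK/b$ | $N\sqrt K/b+K\sqrt N$ |
| Global Walsh ($b=\sqrt N$) | $K\sqrt N$ | $K\sqrt N$ |

*Proof:* For the upper bounds, use the hierarchy of dyadic squares. Squares of side $\ell$ contribute $O(N/\ell)\max_Qf(Q)$ to $D_{\mathcal H}(f)$. For every basis,

$$\beta(Q)\le\min(K,\ell^2),\qquad\alpha(Q)\le1,\qquad W\lesssim K\sqrt N .$$

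For block Walsh, $\beta(Q)\le K\min(1,\ell^2/b^2)$ and $\alpha(Q)\le\min(1,K\ell^2/b^2)$. Sum over $\ell$ and apply Theorems 3.3 and 3.4.

For the lower bounds, let $\ell\le\sqrt N/8$. Suppose each dyadic square of side $\ell$ supports an $n$-dimensional space of $K$-sparse signals, with $n\ge1$. Choose $\Omega(N/\ell^2)$ squares whose $\ell$-neighborhoods are disjoint and avoid $r$. Their $t$-neighborhoods, for $0\le t<\ell$, have disjoint sets of boundary links. Lemma B.1 of Appendix B then gives

$$C_{\rm sch}\gtrsim \frac{nN}{\ell\log N},\qquad C_{\rm ad}\gtrsim\frac N\ell .$$

Applied to the $\Omega(\sqrt N)$ disjoint cuts separating a corner square from $r$, the same lemma gives $C_{\rm ad}\gtrsim n\sqrt N/\log N$.

For wavelets, a square of side $\ell$ contains the supports of $\Omega(\ell^2)$ finest-scale functions once $\ell$ exceeds a constant. Take $(\ell,n)=(O(\sqrt K),K)$ and $(\ell,n)=(O(1),1)$.

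In a Walsh block, the signals constant on dyadic squares of side $b/\sqrt K$ are spanned by $K$ Walsh functions. Take $(\ell,n)=(b/8,K/64)$ and $(\ell,n)=(b/\sqrt K,1)$. □

For wavelets with $K$ of order $\sqrt N$, adaptivity thus saves a factor $N^{1/4}$, up to logarithms.

## VI. CONCLUSION

Summed over a hierarchy of clusters, energy overlap determines the cost–distortion constant of scheduled data gathering up to logarithms. Its operator-norm version, together with a mean distance, does the same for adaptive gathering. At a fixed small accuracy, clustered linear measurements compete with all scheduled protocols, within the losses of Theorem 3.5.

We have not optimized the powers of $\log N$ and $\varepsilon$. For general bases, we leave open an explicit formula at each single accuracy, and the case of large approximation factors.

## APPENDIX

### A. Proof of Lemma 4.1

(a) In this proof, subscripts index coefficients in $\Psi$, and $\sigma=\sigma(x)$. Let $T^*$ index the $K$ largest coefficients of $x$, and let $T$ index those kept from $w$. Put $A=T^*\setminus T$ and $B=T\setminus T^*$. Then

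$$\|x_{T^c}\|^2=\sigma^2+\|x_A\|^2-\|x_B\|^2,\qquad\|x_B\|\le\sigma .$$

If $|T|=K$, then $\|w_A\|\le\|w_B\|$, so $\|x_A\|\le\|x_B\|+2\gamma$. Hence $\|x_{T^c}\|\le\sigma+2\gamma$, and the error on $T$ is at most $\gamma$.

If $|T|=2K$, then $2|A|\le|B|\le2K$. So $\|w_A\|\le\|w_B\|/\sqrt2$, which gives $\|x_A\|\le\|x_B\|/\sqrt2+2\gamma$. Hence $\|x_A\|^2\le\|x_B\|^2+8\gamma^2$, and the squared error on $T$ is at most $2\gamma^2$. If $2K>N$, nothing is discarded and the squared error is at most $2\gamma^2$.

(b) All steps succeed with probability at least $3/4$. In that case, part (a) shows that $e_t=\|x-x^\circ\|$ after $t$ steps obeys $e_{t+1}\le\sigma+e_t/2+3\rho^3$. Thus $e_t\le2\sigma+6\rho^3+2^{-t}$. The last step has error at most

$$\eta(2\sigma+6\rho^3+\rho)+\rho^3\le2\eta(\sigma+\rho).\qquad\square$$

### B. Lower Bounds in Theorems 3.3 and 3.4

Fix one execution for each input and seed. The *transcript* of $S\subseteq V$ is the sequence of pairs (directed link, bit) crossing its boundary. The number of transcripts of length at most $t$ is at most $(2N(N+1)+1)^t\le N^{4t}$.

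*Lemma B.1:* Let $U$ be a space of signals of dimension $n\ge1$ on which $\|u\|_{(K)}\ge16\varepsilon\|u\|$. Let $X$ be a maximal $1/2$-separated subset of its Euclidean unit ball. Suppose a protocol achieves $\|\hat x-x\|_{(K)}\le2\varepsilon$ with probability at least $3/4$ on each input in this ball. Then, for every $S\subseteq V$ containing the supports of all $u\in U$, the expected length of the transcript of $S$ is

(a) at least $1/2$ on the input $0$;

(b) $\Omega(n/\log N)$ on an input drawn uniformly from $X$.

*Proof:* Two inputs in $U$ at Euclidean distance at least $1/2$ are at least $8\varepsilon$ apart in $\|\cdot\|_{(K)}$. No output is good for both.

(a) Let $u\in U$ be a unit vector. If the transcript on input $0$ is empty, the transmissions outside $S$ also form an execution on input $u$, with the same output. So the transcript is nonempty whenever the protocol succeeds on both inputs. This has probability at least $1/2$.

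(b) Suppose distinct $x,x'\in X$ have the same transcript under one seed. Between successive crossings, perform the transmissions inside $S$ from the execution on $x'$, and those outside $S$ from the execution on $x$. Every node sees one of its original histories, and all readings outside $S$ are zero. The result is therefore an execution on $x'$ with the output obtained on $x$. Hence, for each seed, the successful inputs in $X$ have distinct transcripts.

Let $m$ be the expected transcript length. With probability at least $5/8$, the protocol succeeds and the length is at most $8m$. Comparing volumes gives $|X|\ge2^n$. Fixing a suitable seed, we obtain

$$(5/4)^n\le\tfrac58\,2^n\le N^{32m}.\qquad\square$$

A protocol of accuracy $\varepsilon$ meets the error hypothesis, since $\sigma(x)+\rho\le2$. Let $n_\varepsilon(S)$ be the largest dimension of such a space $U$ supported in $S$, or zero if there is none. Using left singular vectors shows that $n_\varepsilon(S)$ is at least the number of singular values $\lambda\ge16\varepsilon$ of any $\Psi_{S,T}$ with $|T|=K$.

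Let $\mathcal E$ consist of the $O(\log N)$ powers of two in $[\rho,1]$. We claim that

$$\beta(S)\lesssim\sum_{\varepsilon\in\mathcal E}\varepsilon^2n_\varepsilon(S),\qquad\alpha(S)\lesssim\sum_{\varepsilon\in\mathcal E}\varepsilon^2\,\mathbf 1[n_\varepsilon(S)\ge1].\tag{9}$$

Indeed, $\beta(S)$ is a sum of at most $K$ squared singular values. By (2), those with $\lambda^2<1/(2N)$ contribute at most half of it. For every other $\lambda$, some $\varepsilon\in\mathcal E$ satisfies $\lambda/32<\varepsilon\le\lambda/16$. The same choice is available for $\lambda^2=\alpha(S)\ge1/N$.

*Scheduled protocols.* The expected load $c_e$ of a link does not depend on the input. Lemma B.1(b) gives $n_\varepsilon(S)\lesssim c(S)\log N$ for all $S$. By (5),

$$D(n_\varepsilon)\lesssim C_{\rm sch}(\varepsilon)\log^2N .$$

Since $D$ is linear and monotone, (9) yields $D(\beta)\lesssim\Gamma_{\rm sch}\log^3N$.

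*Adaptive protocols.* Apply (5) to the expected loads on the input $0$. Lemma B.1(a) gives $D(\mathbf 1[n_\varepsilon\ge1])\lesssim C_{\rm ad}(\varepsilon)\log N$. By (9), $D(\alpha)\lesssim\Gamma_{\rm ad}\log^2N$.

Next put $S_t=\{v:d(v,r)\ge t\}$. The sets $S_1\supseteq\dots\supseteq S_t$ have disjoint boundaries. Applying Lemma B.1(b) to all of them, with one space supported in $S_t$, gives $t\,n_\varepsilon(S_t)\lesssim C_{\rm ad}(\varepsilon)\log N$. By (9), $t\beta(S_t)\lesssim\Gamma_{\rm ad}\log^2N$. Hence

$$W\le\sum_{i<h}2^{i+1}\beta(S_{2^i})\lesssim\Gamma_{\rm ad}\log^3N.\qquad\square$$

### C. Upper Bound in Theorem 3.4

*Activation error.* The variable $\langle f_j,g\rangle=\sum_v\psi_j(v)u_v\xi_v/p_v$ has mean $\langle\psi_j,u\rangle$. Summing over the clusters that contain both $v$ and $v'$ gives

$$\frac1{p_{v\wedge v'}}-1=\sum_{Q\ni v,v'}\Big(\frac1{p_Q}-\frac1{p_{Q^+}}\Big).$$

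By (1), the variance of $\langle f_j,g\rangle$ is therefore

$$\sum_Q\Big(\frac1{p_Q}-\frac1{p_{Q^+}}\Big)\langle\psi_j,u_Q\rangle^2\ \le\ A_j:=\sum_{Q:\,p_Q<1}\frac{\langle\psi_j,u_Q\rangle^2}{\theta\alpha(Q)} .$$

*The intervals.* For a fixed vector, the mean square of $q$ independent sign projections is within a factor two of its squared norm, except with probability $2e^{-\Omega(q)}$ [24]. There are at most $N^2$ intervals. So with probability at least $0.99$, all of them satisfy $\frac12\|g_I\|^2\le e(I)\le2\|g_I\|^2$.

On this event, each halved interval holds more than a fraction $1/(4m_i)$ of the energy of $g$ in its ring. The trial therefore does not abort. Moreover, every final interval in $R_i$ is a singleton or has $\|g_I\|^2\le4\|g\|^2/m_i$.

*Sign error.* Condition on everything except $s^0$, and assume the event above. The terms of $Y_j$ are independent, singleton terms are constant, and the mean is $\langle f_j,g\rangle$. By (7), the variance is at most $12\|g\|^2F_j$, where

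$$F_j=\sum_i\|(f_j)_{R_i}\|^2/m_i .$$

Over the activation, $\mathbb E\|g\|^2=\|u\|^2$ and $\mathbb EF_j=\sum_i\|(\psi_j)_{R_i}\|^2/m_i$.

Apply Markov's inequality separately to $\|g\|^2$ and $F_j$, and Chebyshev's inequality to the two errors, each with failure probability $0.01$. For each $j$, with probability at least $0.95$,

$$(Y_j-\langle\psi_j,u\rangle)^2\lesssim A_j+\|u\|^2\,\mathbb EF_j .$$

The right side is deterministic. The medians over $O(\log N)$ trials thus satisfy this bound for all $j$ simultaneously, with probability at least $1-\rho$.

For $|T|=K$ we have $\sum_{j\in T}\langle\psi_j,u_Q\rangle^2\le\alpha(Q)\|u_Q\|^2$ and $\sum_{j\in T}\|(\psi_j)_{R_i}\|^2\le m_i/\theta$. Hence

$$\sum_{j\in T}\big(A_j+\|u\|^2\,\mathbb EF_j\big)\le2h\|u\|^2/\theta ,$$

and the step has gain $\eta$.

*Cost.* The token has $O(\log^3N)$ bits. The length $\Lambda$ of its closed walk satisfies $\mathbb E\Lambda\le2\theta D_{\mathcal H}(\alpha)$.

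In ring $R_i$ the FC examines $O(m_i\log N)$ intervals, at cost $O(2^i\log^2N)$ each. Only rings visited by the token are queried, and $\sum2^i\le\Lambda$ over those rings. Also $2^i\beta(R_i)\le W$. So $\sum2^im_i\le\Lambda+h\theta W$ over the queried rings.

A trial therefore has expected cost $O(\theta(D_{\mathcal H}(\alpha)+W)\log^4N)$. Lemma 4.1(b) with $\eta=\varepsilon/6$ uses $O(\log^2N)$ trials in all, with $\theta\lesssim\varepsilon^{-2}\log N$. □

### D. Proof of Theorem 3.5

We use the given protocol to approximate every $z\in\mathcal Z$ by a sum of $J$ vectors. Each will come from a small family whose inner products with the signal can be estimated cheaply.

By (2), $D(\beta)\lesssim N^2$. So Theorem 3.3 settles the case $C>N^2$, and we assume $C\le N^2$. Let $c_e$ be $N^{-2}$ plus the expected load of link $e$. Define

$$\kappa(S)=\min_{S\subseteq S'\subseteq V}c(S'),\qquad \mathcal B_k=\{u:\|u\|\le1,\ \kappa(\operatorname{supp}u)\le k\},$$

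$$|a|_k=\max_{u\in\mathcal B_k}\langle u,a\rangle=\max_{\kappa(S)\le k}\|a_S\| .$$

The function $\kappa$ is monotone and subadditive. On nonempty sets it lies in $[N^{-2},N^2+1]$.

*Step 1: Rarely contacted sets.* Let $u\in\mathcal B_{1/4}$, and choose $S'\supseteq\operatorname{supp}u$ with $c(S')\le1/4$. With positive probability, no bit crosses the boundary of $S'$ and (6) holds for both $u$ and $-u$. These inputs then have the same output $a$, so

$$2\|u\|^2\le\|u-a\|^2+\|u+a\|^2\le2\big(\|u\|^2-\|u\|_{(K)}^2+\varepsilon^2\big).$$

Thus $\|u\|_{(K)}\le\varepsilon$, which means that

$$|z|_{1/4}\le\varepsilon\quad\text{for all }z\in\mathcal Z.\tag{10}$$

The same argument with $u=\psi_1$ and $S'=V$ shows that $C\ge1/4$. By (5), we can therefore fix $\mathcal H$ with $D_{\mathcal H}(\kappa)\lesssim C\log N$.

*Step 2: Short lists of outputs.* Let $k\ge1/4$ and fix a seed. Take any sequence of at most $4k$ pairs (directed link, bit). Simulate the protocol on the input $0$, replacing the bits on the named links by the listed bits, in order. Discard sequences that do not fit the schedule. This gives a list of at most $N^{16k}$ outputs, depending only on $k$ and the seed.

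Let $u\in\mathcal B_k$ be supported in $S'$ with $c(S')\le k$. With probability at least $3/4$, at most $4k$ bits leave $S'$. Replaying them reproduces the run outside $S'$, so the true output is in the list. Hence, with probability at least $1/2$, the list contains a vector $a$ with

$$\|u-a\|^2\le\|u\|^2-\|u\|_{(K)}^2+\varepsilon^2.\tag{11}$$

*Step 3: Iterating the lists.* Take $t=\lceil2/\varepsilon^2\rceil$ independent lists. From each, delete the vectors of norm greater than $2$ and add the zero vector. Let $\mathcal M_k$ be the set of sums of one vector from each list. Then $\log|\mathcal M_k|\lesssim k\varepsilon^{-2}\log N$, and its elements have norm at most $2t$.

Suppose $\kappa(S)\le k$, and let $u$ be supported in $S$ with $\|u\|\le1$. We claim that, with probability at least $1/2$, some $a\in\mathcal M_k$ satisfies

$$\|u-a_S\|_{(K)}\le2\varepsilon,\qquad\|a_S\|\le2.\tag{12}$$

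Put $u_0=u$. If $\|u_{i-1}\|_{(K)}>2\varepsilon$ and list $i$ contains a vector $a_i$ satisfying (11) for $u_{i-1}$, make the move $u_i=(u_{i-1}-a_i)_S$. Otherwise put $a_i=0$ and $u_i=u_{i-1}$. A vector eligible for a move has norm at most $2$, so it was not deleted.

Each move lowers the squared norm by at least $3\varepsilon^2$, so there are at most $1/(3\varepsilon^2)$ moves. On the other hand, Step 2 shows that the expected number of moves is at least $\frac t2\Pr[\|u_t\|_{(K)}>2\varepsilon]$. This probability is thus at most $1/3$. Since $u_t=u-(\sum_ia_i)_S$ and $\|u_t\|\le1$, the claim follows.

*Step 4: A net that does not depend on $S$.* The approximation in (12) involves $S$, and there may be too many such sets to count. We replace $S$ by a set determined by $a$.

For $a\in\mathcal M_k$, start from $S_a=\emptyset$. While some $S'$ with $\kappa(S')\le k$ has $\|a_{S'\setminus S_a}\|>\varepsilon$, add $S'$ to $S_a$. There are at most $4t^2/\varepsilon^2$ additions, so $\kappa(S_a)\le k':=4t^2k/\varepsilon^2$.

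If (12) holds, then $u'=a_{S\cap S_a}$ satisfies $\|u'\|\le2$ and $\|u-u'\|_{(K)}\le3\varepsilon$. Apply Step 3 to $u'/2$ and $S_a$, using an independent set $\mathcal M_{k'}$. It follows that, for each $u\in\mathcal B_k$, the random set

$$\{\,2a'_{S_a}:\ a\in\mathcal M_k,\ a'\in\mathcal M_{k'}\}$$

contains a point within $7\varepsilon$ of $u$ in $\|\cdot\|_{(K)}$, with probability at least $1/4$. Its size is at most a fixed number $M$ with $\log M\lesssim k\varepsilon^{-8}\log N$.

Consider a subset of $\mathcal B_k$ with pairwise $\|\cdot\|_{(K)}$-distances greater than $14\varepsilon$. No point is within $7\varepsilon$ of two of its elements. Taking expectations shows that it has at most $4M$ elements. A maximal such subset $\mathcal A_k$ is a $14\varepsilon$-net of $\mathcal B_k$.

*Step 5: The dual net.* Start from $z\in\mathcal Z$. While the current vector has inner product greater than $\varepsilon$ with some $a\in\pm\mathcal A_k$, subtract $\varepsilon a$. Each subtraction lowers the squared norm by more than $\varepsilon^2$, so there are at most $\varepsilon^{-2}$ of them.

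Group the elements of $\mathcal Z$ by their sequences of subtractions, and let $\pi_kz\in\mathcal Z$ be a fixed representative of the group of $z$. Then $|\langle a,z-\pi_kz\rangle|\le2\varepsilon$ for all $a\in\mathcal A_k$. Since $z$ and $\pi_kz$ both lie in $\mathcal Z$, the net property gives

$$|z-\pi_kz|_k\le2\varepsilon+2\cdot14\varepsilon=30\varepsilon,\qquad\log|\pi_k\mathcal Z|\lesssim k\varepsilon^{-10}\log N.\tag{13}$$

*Step 6: Chaining.* Put $k_i=N^{5i/J}/4$ for $0\le i\le J$, so that $k_J\ge\kappa(V)$. For $z\in\mathcal Z$, put $z_0=0$. For $1\le i\le J$, put $z_i=\pi_{k_i}z$ and $\Delta_i=z_i-z_{i-1}$. By (10) and (13),

$$\|z-z_J\|\le30\varepsilon,\qquad\|\Delta_i\|\le2,\qquad|\Delta_i|_{k_{i-1}}\le60\varepsilon .$$

Obtain $\tilde\Delta_i$ by setting $\Delta_i$ to zero on every cluster with $\|(\Delta_i)_Q\|^2>4\kappa(Q)/k_{i-1}$. The maximal such clusters are disjoint, so by subadditivity their union has $\kappa\le k_{i-1}$. Hence

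$$\|\Delta_i-\tilde\Delta_i\|\le60\varepsilon,\qquad\|(\tilde\Delta_i)_Q\|^2\le4p^{(i)}_Q\ \text{ for all }Q,$$

where $p^{(i)}_Q=\min(1,\kappa(Q)/k_{i-1})$. These rates are monotone and at least $N^{-7}$. As $z$ varies, the logarithm of the number of values of $\tilde\Delta_i$ is $O(k_i\varepsilon^{-10}\log N)$.

*Step 7: Measuring.* Let $u=x-x^\circ$. For a clustered measurement with rates $p^{(i)}$, Proposition 4.2 bounds the second moment of $\langle\phi,\tilde\Delta_i\rangle\langle\phi,u\rangle$ by $12(h+1)\|u\|^2$. By (8), $O(k_i\varepsilon^{-12}\log^2N)$ such measurements estimate every possible $\langle\tilde\Delta_i,u\rangle$ within $\varepsilon\|u\|$, except with probability $\rho/J$.

Summing the estimates over $i$ gives the FC a function $F$ with

$$|F(z)-\langle z,u\rangle|\le(61J+30)\,\varepsilon\|u\|\le91J\varepsilon\|u\|\quad\text{for all }z\in\mathcal Z .$$

Let $\hat u$ minimize $\sup_{z\in\mathcal Z}|F(z)-\langle z,\hat u\rangle|$. Then $\|\hat u-u\|_{(K)}\le182J\varepsilon\|u\|$. Returning $x^\circ+\hat u$ is therefore a step of gain $200J\varepsilon\le1/6$, and Lemma 4.1(b) gives accuracy $400J\varepsilon$. No measurement depends on $x^\circ$, so the protocol is scheduled.

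A measurement with rates $p^{(i)}$ has expected cost $O(D_{\mathcal H}(\kappa)\log N/k_{i-1})=O(C\log^2N/k_{i-1})$, and $k_i/k_{i-1}=N^{5/J}$. Summing over the $J$ levels and the $O(\log N)$ steps gives the stated cost. □

## REFERENCES

[1] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, 2006.

[2] E. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, 2006.

[3] W. Wang, M. Garofalakis, and K. Ramchandran, "Distributed sparse random projections for refinable approximation," in *IPSN*, 2007.

[4] G. Quer, R. Masiero, D. Munaretto, M. Rossi, J. Widmer, and M. Zorzi, "On the interplay between routing and signal representation for compressive sensing in wireless sensor networks," in *ITA*, 2009.

[5] J. Luo, L. Xiang, and C. Rosenberg, "Does compressed sensing improve the throughput of wireless sensor networks?" in *ICC*, 2010.

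[6] L. Xiang, J. Luo, and A. V. Vasilakos, "Compressed data aggregation for energy efficient wireless sensor networks," in *SECON*, 2011.

[7] X. Xu, R. Ansari, and A. Khokhar, "Power-efficient hierarchical data aggregation using compressive sensing in WSN," arXiv:1210.3876, 2012.

[8] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," *Appl. Comput. Harmon. Anal.*, 2015.

[9] F. Krahmer and R. Ward, "Stable and robust sampling strategies for compressive imaging," *IEEE Trans. Image Process.*, 2014.

[10] R. S. Srinivasa, M. A. Davenport, and J. Romberg, "Localized sketching for matrix multiplication and ridge regression," arXiv:2003.09097, 2020.

[11] S. Lee, S. Pattem, M. Sathiamoorthy, B. Krishnamachari, and A. Ortega, "Spatially-localized compressed sensing and routing in multi-hop sensor networks," in *GSN*, 2009.

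[12] S. Lee and A. Ortega, "Joint optimization of transport cost and reconstruction for spatially-localized compressed sensing in multi-hop sensor networks," in *APSIPA ASC*, 2010.

[13] P. Indyk, E. Price, and D. P. Woodruff, "On the power of adaptivity in sparse recovery," in *FOCS*, 2011.

[14] A. Chattopadhyay, J. Radhakrishnan, and A. Rudra, "Topology matters in communication," in *FOCS*, 2014.

[15] A. Chattopadhyay and A. Rudra, "The range of topological effects on communication," arXiv:1504.06602, 2015.

[16] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, 2004.

[17] N. Garg, G. Konjevod, and R. Ravi, "A polylogarithmic approximation algorithm for the group Steiner tree problem," *J. Algorithms*, 2000.

[18] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, 1999.

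[19] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, 2009.

[20] Y. Li, H. L. Nguyen, and D. P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," in *STOC*, 2014.

[21] S. Artstein, V. Milman, and S. J. Szarek, "Duality of metric entropy," *Ann. of Math.*, 2004.

[22] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *ICALP*, 2002.

[23] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," in *FOCS*, 2011.

[24] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, 2003.
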